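\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\ball}{\mathbb B}
\newcommand{\calE}{\mathcal E}
\newcommand{\calI}{\mathcal I}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\allowdisplaybreaks

\title{Cover and Robbins in $\R^d$:\\ Exact Almost Sure Regret for Betting on Bounded Vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider betting against the claim that observations from a convex body in $\R^d$ have conditional mean $m_0$. For $d=1$, \citet{AR} gave a mixture with $O(\ln n)$ regret on all paths and $(1+o(1))\ln\ln V_n$ regret on typical ones, where $V_n$ is the intrinsic variance. We sharpen this theorem and extend it to every dimension. Let $v_{n,1}\ge\dots\ge v_{n,d}$ be the eigenvalues of the matrix $V_n$. For a slowly increasing function $h$, put
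\[
T_n=\frac12\sum_{j=1}^d\ln\frac{1+v_{n,j}}{1+v_{n,d}}+h(1+v_{n,d}).
\]
If $\int_1^\infty e^{-h(u)}du/u<\infty$, an explicit mixture has regret at most $T_n+\frac d2\ln(T_n+\ln\frac1\alpha)+O(1)$, at all times, on every path where its wealth stays below $1/\alpha$. It also has regret at most $\frac d2\ln n+O(1)$ on all paths. If the integral diverges, there is a law satisfying the claim under which every strategy almost surely exceeds $T_n+\frac d2\ln T_n$ by an unbounded amount, along times at which the eigenvalue ratios have prescribed orders. For $d\ge2$, the optimal almost sure regret in terms of $n$ alone is $\frac{d-1}2\ln n+\frac12\ln\ln n+O(1)$.
\end{abstract}

\section{Introduction}\label{sec:intro}
A forecast can be tested by betting against it. Suppose that a forecaster announces the conditional mean of a bounded vector, for instance the probabilities with which the next customer picks each of several products. A bettor who doubts the announcement stakes money on deviations from it, at odds that are fair if it is right. The bettor's wealth then measures the evidence against the forecaster. The bettor's \emph{regret} is the amount by which its log-wealth trails that of the best constant bet in hindsight.

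For a scalar forecast, two classical priors over bets serve different purposes. A spread-out prior, as in \citet{cover}, keeps regret logarithmic on all sequences. A prior with a sharp peak at the zero bet, as in \citet{robbins}, reduces it to an iterated logarithm on \emph{typical paths}, where the wealth stays bounded. \citet{AR} proved that one prior does both, and that the leading constant of its iterated logarithm is optimal.

This leaves two questions. What is the regret on typical paths beyond its leading term? And what happens for vectors, the setting of Cover's portfolio problem? We answer both with one path-wise inequality and matching lower bounds. In particular, the scalar theorem does not extend in its original form. Against general martingale data, passing from all paths to typical paths saves the cost of one of the $d$ dimensions, and no more.

\paragraph{Setup.} Let $X_1,X_2,\dots$ lie in a compact convex set $\mathcal X\subset\R^d$ with $m_0$ in its interior. Put $Y_i=X_i-m_0$ and $K=\mathcal X-m_0$. Let $\ball$ be the closed Euclidean unit ball, and $\omega_d$ its volume. After rescaling, $\eta\ball\subseteq K\subseteq\ball$ for some $\eta\in(0,1]$. For $\mathcal X=[0,1]$ no rescaling is needed, and $\eta=\min\{m_0,1-m_0\}$. A bet $\lambda$ multiplies the wealth by $w(\lambda,y):=1-\ip\lambda y$. The admissible bets form the convex body
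\[
\Lambda:=\{\lambda: w(\lambda,y)\ge0\text{ for all }y\in K\},\qquad \ball\subseteq\Lambda\subseteq\eta^{-1}\ball .
\]
Note that $0\le w\le2/\eta$ on $\Lambda\times K$. Cover's market with $d+1$ assets is the case where $\mathcal X$ is a simplex and wealth is counted in units of a benchmark portfolio with positive weights.

A \emph{strategy} chooses $\lambda_i\in\Lambda$ as a measurable function of $Y_1,\dots,Y_{i-1}$, and has wealth $W_n=\prod_{i\le n}w(\lambda_i,Y_i)$. Write
\[
W_n(\lambda):=\prod_{i\le n}w(\lambda,Y_i),\qquad W_n^*:=\max_{\lambda\in\Lambda}W_n(\lambda),\qquad R_n:=\ln W_n^*-\ln W_n,
\]
and $\ell_n:=1+\ln W_n^*\ge1$. For a prior density $\pi$, the \emph{mixture} $W_n=\int_\Lambda W_n(\lambda)\pi(\lambda)d\lambda$ is the wealth of the strategy that plays the posterior mean. For $\alpha\in(0,1)$, the Ville event and the bounded-wealth event of a strategy are
\[
\calE_\alpha:=\Big\{\sup_nW_n\le1/\alpha\Big\},\qquad \calE_0:=\Big\{\sup_nW_n<\infty\Big\}=\bigcup_\alpha\calE_\alpha .
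\]
Let $S_n:=\sum_{i\le n}Y_i$ and $V_n:=\sum_{i\le n}Y_iY_i^\top$. The eigenvalues of $V_n$ are $v_{n,1}\ge\dots\ge v_{n,d}$.

We call $h:[1,\infty)\to[1,\infty)$ a \emph{rate function} if
\begin{equation}\label{eq:rate}
0\le h(u')-h(u)\le\tfrac12\ln(u'/u)\qquad\text{for all }u'\ge u\ge1 .
\end{equation}
Our bounds involve the quantities
\[
\calI(h):=\int_1^\infty e^{-h(u)}\frac{du}u,\qquad D_n:=\frac12\sum_{j=1}^d\ln\frac{1+v_{n,j}}{1+v_{n,d}},\qquad T_n:=D_n+h(1+v_{n,d}).
\]
The term $D_n$ measures the anisotropy of $V_n$ and vanishes when $d=1$. A convenient rate function is
\[
h_0(u):=\ln(5+\ln u)+2\ln\ln(5+\ln u)\sim\ln\ln u,\qquad \calI(h_0)=1/\ln5<1 .
\]

\paragraph{Contributions and roadmap.} Section~\ref{sec:prelims} covers background and earlier work, and Section~\ref{sec:warm} develops the geometric tools. The results are as follows.
\begin{enumerate}
\item \textbf{One inequality for all paths.} For each $h$ with $\calI(h)<\infty$, Theorem~\ref{th:main} bounds the regret of an explicit mixture on every path, with explicit constants. On $\calE_\alpha$ it gives $R_n\le T_n+\frac d2\ln(T_n+\ln\frac1\alpha)+O(1)$ for all $n$. For $d=1$, this improves the finite-time bound of \citet{AR} in its dependence on each of $V_n$, $\alpha$ and $m_0$ (Remark~\ref{rem:scalar}).

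\item \textbf{An integral test for regret.} The bound $R_n\le T_n+\frac d2\ln T_n+O(1)$ can be guaranteed almost surely under the forecaster's claim if and only if $\calI(h)<\infty$ (Theorems~\ref{th:as} and~\ref{th:lower}). The lower bound holds separately for each regular growth pattern of the eigenvalue ratios. So the costs of anisotropy and of the iterated logarithm must be added.

\item \textbf{The optimal almost sure regret in terms of $n$.} For $d\ge2$ it is $\frac{d-1}2\ln n+\frac12\ln\ln n+O(1)$ (Theorems~\ref{th:as} and~\ref{th:lowern}). One law forces this regret on every strategy at all large times.

\item \textbf{A second-order witness for the vector law of the iterated logarithm (LIL).} Our wealth process is unbounded on any path that violates a self-normalised upper LIL with a sharp second-order term (Theorem~\ref{th:as}(c)).
\end{enumerate}
Longer proofs are in the appendices. Table~\ref{tab:summary} collects the guarantees.

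\section{Preliminaries}\label{sec:prelims}
We first list the known results that our proofs use, and then discuss related work. We write $a\asymp b$ if $a/b$ is bounded above and below by positive constants, $\preceq$ for the positive semidefinite order, and $\ln_k$ for the $k$-fold iterated logarithm.

\subsection{Background}
\paragraph{Null laws and wealth processes.} A law $P$ of the data is \emph{null} if $\mathbb E_P[Y_n\mid Y_1,\dots,Y_{n-1}]=0$ for all $n$. Under a null law, the wealth of any strategy is a non-negative martingale. Hence $P(\calE_\alpha)\ge1-\alpha$ and $P(\calE_0)=1$ \citep{ville}. In particular, every strategy satisfies
\begin{equation}\label{eq:oracle}
R_n\ge\ln W_n^*-O(1)\qquad P\text{-almost surely}.
\end{equation}

\paragraph{The self-normalised statistic.} When $V_n$ is invertible, put $\theta_n:=V_n^{-1}S_n$ and $Q_n:=S_n^\top V_n^{-1}S_n$. For $|x|\le\frac12$ we have $\ln(1+x)\ge x-x^2/2-|x|^3$. So for $|\lambda|\le\frac12$,
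\begin{equation}\label{eq:taylor}
\ln W_n^*\ge-\ip\lambda{S_n}-\tfrac12\lambda^\top V_n\lambda-\sum_{i\le n}|\ip\lambda{Y_i}|^3,
\end{equation}
and the last sum is at most $|\lambda|\,\lambda^\top V_n\lambda$. At $\lambda=-\theta_n$, the first two terms add up to $Q_n/2$.

\paragraph{Kolmogorov's test.} Let $B$ be a standard Brownian motion in $\R^d$, and let $\psi$ be positive, continuous and non-decreasing. If
\[
\int^\infty\psi(t)^de^{-\psi(t)^2/2}\frac{dt}t=\infty,
\]
then almost surely $|B(t)|\ge\sqrt t\,\psi(t)$ for arbitrarily large $t$ \citep[\S4.12]{IM}. A walk $(\xi_m)$ whose coordinates are independent simple symmetric random walks can be coupled with $B$ so that $|\xi_{\lfloor t\rfloor}-B(t)|=O(\ln t)$ almost surely. This follows by applying \citet{KMT} to each coordinate.

\paragraph{Barriers.} Every convex body $\Lambda\subset\R^d$ has a self-concordant barrier $F$ with parameter $d$ \citep{LY}. We need only the following standard consequences \citep[Chapter~2]{NN}. The function $F$ is $C^2$ on the interior of $\Lambda$, its Hessian is positive definite, and at every interior point $\mu$,
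\begin{align}
z^\top\nabla^2F(\mu)z\le1\ &\Longrightarrow\ \mu+z\in\Lambda,\label{eq:dikin}\\
\mu'\in\Lambda\ &\Longrightarrow\ \ip{\nabla F(\mu)}{\mu'-\mu}\le d.\label{eq:semi}
\end{align}

\subsection{Literature Review}
Logarithmic regret for portfolios is due to \citet{cover}. The Jeffreys prior on the simplex gives $\frac d2\ln n+O(1)$ \citep{CO}. \citet{RW} and \citet{AMZ} use universal portfolios for inference on the mean of a bounded vector.

For scalar data, \citet{OJ} analysed Robbins' prior through its regret and suggested averaging it with the Jeffreys prior. \citet{ARsub} introduced regret on typical paths for sub-Gaussian data. The results we improve are Theorems~4.1 and~4.2 of \citet{AR}. Since then, \citet{orabona} has characterised which scalar priors give optimal expected rejection times. His Appendix~C bounds the regret of the averaged prior by a logarithmic-mean inequality. That inequality costs about $\ln\ln W_n^*$ when $W_n^*$ is large, where our bound pays $\frac12\ln\ln W_n^*$. Game-theoretic forms of the scalar integral test, and their relation to the behaviour of a prior near zero, are due to \citet{sasai} and \citet{sato}. When $D_n$ is bounded, our test takes the classical form of Kolmogorov's. Its new content is the case of unbounded $D_n$.

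The closest vector results concern $Q_n$ rather than regret. \citet{WWR} prove an upper LIL with normaliser $2\ln\ln v_{n,1}+d\ln(v_{n,1}/v_{n,d})$, and show that the condition number cannot be dropped. \citet[Corollary~4.4]{janz} improves the normaliser. With $V_n$ replaced by the predictable covariance, he shows that
\[
\limsup_n\frac{Q_n}{2D_n+2\ln\ln v_{n,d}}\le1
\]
almost surely on the event where $v_{n,d}\to\infty$ and $D_n=o(v_{n,d})$. The leading term of our bound therefore appears in his work. We obtain it for regret, path by path, with no condition on the spectrum. We also find the next term and prove that the resulting bound is exact.

Our lower bounds take each observation orthogonal to the current least-squares estimate $\theta_n$. Feedback designs of this kind are well known. They lie behind the inconsistency example in \citet{LW}, where $v_{n,d}\asymp\ln v_{n,1}$. They also arise in self-tuning regulation, where \citet{liu} obtains a log-determinant expansion similar to the one in our proof of Theorem~\ref{th:lowern}. See also \citet{CQRZ} on scale dependence in multivariate self-normalised bounds. What we add is control of the whole spectrum, and of $\ln W_n^*$ to within a constant, when the feedback is started at the top of an iterated-logarithm excursion.

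\section{Warm Up: A Jeffreys-Type Weight and Logarithmic Regret}\label{sec:warm}
Near the boundary of $\Lambda$, the curvature of $\ln W_n(\lambda)$ can be much larger than $V_n$. We compensate with the following weight on the interior of $\Lambda$:
\begin{equation}\label{eq:J}
J(\lambda):=\max_{y_1,\dots,y_d\in K}\frac{|\det(y_1,\dots,y_d)|}{\sqrt{w(\lambda,y_1)\cdots w(\lambda,y_d)}}.
\end{equation}
It is positive and continuous. For $\mathcal X=[0,1]$ it equals
\[
\max\Big\{\frac{1-m_0}{\sqrt{1-\lambda(1-m_0)}},\ \frac{m_0}{\sqrt{1+\lambda m_0}}\Big\},
\]
which is comparable to the Jeffreys (arcsine) density. It is integrable whatever the shape of $K$.

\begin{lemma}\label{lem:J}
$\int_\Lambda J(\lambda)\,d\lambda\le\omega_d(16d/\eta)^d$.
\end{lemma}

The next proposition is the main step in all our upper bounds. It treats interior and boundary maximisers together, and it allows $V_n$ to be singular.

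\begin{proposition}\label{prop:local}
Let $p:(0,\infty)\to(0,\infty)$ be non-increasing, and put $u_n:=1+v_{n,d}/\ell_n$. On every path and for every $n\ge1$,
\[
\int_\Lambda W_n(\lambda)J(\lambda)p(|\lambda|)\,d\lambda\ \ge\ \omega_d\Big(\frac{\eta}{13\sqrt d}\Big)^d\,p\Big(\frac4{\eta\sqrt{u_n}}\Big)\frac{W_n^*}{\sqrt{\det(V_n+\ell_nI)}}.
\]
\end{proposition}

Take $p\equiv1$. Then the prior proportional to $J$ has regret at most $\frac12\ln\det(V_n+\ell_nI)+O(1)\le\frac d2\ln n+O(1)$. As in Cover's market, the coefficient $d/2$ is optimal. We record this in a form that we need later.

\begin{lemma}\label{lem:worst}
There is $c=c(d,\eta)$ such that, for every strategy and every $n\ge d$, some path satisfies $R_n\ge\frac d2\ln n-c$, $v_{n,1}\le2v_{n,d}$ and $\sup_mW_m\le2^n$.
\end{lemma}

These three statements are proved in Appendix~\ref{app:warm}.

\section{Regret on Typical Paths: A Jeffreys--Robbins Mixture}\label{sec:main}
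Fix a rate function $h$ with $\calI(h)<\infty$. Our prior is the product of $J$ and a radial factor of Robbins' type:
\begin{equation}\label{eq:prior}
\pi(\lambda):=\frac{J(\lambda)\,p(|\lambda|)}Z,\qquad
p(r):=\begin{cases}r^{-d}e^{-h(r^{-2})},&0<r\le1,\\ e^{-h(1)},&r>1.\end{cases}
\end{equation}
Here $Z$ is the normalising constant, which the next proof shows to be finite. In this section $W_n$ is the wealth of this mixture, and
\[
C:=3d\ln(12\sqrt d/\eta)+\max\{0,\ln\calI(h)\}.
\]

\begin{theorem}\label{th:main}
On every path and for every $n\ge1$,
\begin{equation}\label{eq:master}
R_n\le\frac12\sum_{j=1}^d\ln\frac{v_{n,j}+\ell_n}{v_{n,d}+\ell_n}+h\Big(1+\frac{v_{n,d}}{\ell_n}\Big)+\frac d2\ln\ell_n+C.
\end{equation}
In particular, on every path,
\begin{equation}\label{eq:worst}
R_n\le\frac d2\ln\big(1+n\ln(2e/\eta)\big)+h(1)+C.
\end{equation}
Moreover, on $\calE_\alpha$,
\begin{equation}\label{eq:ville}
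\forall n\ge1,\qquad R_n\le T_n+\frac d2\ln\Big(2T_n+2\ln\frac1\alpha+3C\Big)+C.
\end{equation}
Thus \eqref{eq:ville} holds with probability at least $1-\alpha$ under every null law.
\end{theorem}

\begin{proof}
By \eqref{eq:rate}, $p$ is non-increasing, and $\calI(h)\ge e^{-h(1)}\int_1^\infty u^{-3/2}du=2e^{-h(1)}$. For $|\lambda|>\frac12$ this gives $p(|\lambda|)\le2^de^{-h(1)}\le2^{d-1}\calI(h)$. For $|\lambda|\le\frac12$, Hadamard's inequality gives $J(\lambda)\le2^{d/2}$. In polar coordinates, $\int_{\ball}p(|\lambda|)d\lambda=\frac d2\omega_d\calI(h)$. By Lemma~\ref{lem:J},
\[
Z\le\omega_d\calI(h)\Big[\frac d2\,2^{d/2}+\frac12(32d/\eta)^d\Big]\le\omega_d\calI(h)(32d/\eta)^d .
\]
Both cases in the definition of $p$ give $p(4/(\eta\sqrt{u_n}))\ge(\eta\sqrt{u_n}/4)^de^{-h(u_n)}$. Since $13\cdot4\cdot32\le12^3$, Proposition~\ref{prop:local} yields
\begin{equation}\label{eq:master2}
R_n\le\frac12\ln\det(V_n+\ell_nI)-\frac d2\ln u_n+h(u_n)+C.
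\end{equation}
This is \eqref{eq:master}, because $u_n=(v_{n,d}+\ell_n)/\ell_n$. To get \eqref{eq:worst}, use $h(u)\le h(1)+\frac12\ln u$, $v_{n,1}\le n$ and $\ell_n\le1+n\ln(2/\eta)$ in \eqref{eq:master2}.

The first two terms of \eqref{eq:master} do not decrease when $\ell_n$ is replaced by $1$. Hence
\begin{equation}\label{eq:simple}
R_n\le T_n+\tfrac d2\ln\ell_n+C .
\end{equation}
On $\calE_\alpha$ we have $\ell_n\le1+\ln\frac1\alpha+R_n$. Combine this with \eqref{eq:simple} and with $d\ln\ell_n\le\ell_n+d\ln d-d$. Since $2+d\ln d\le C$, we obtain
\begin{equation}\label{eq:ell}
\ell_n\le2T_n+2\ln\tfrac1\alpha+3C .
\end{equation}
Substituting \eqref{eq:ell} in \eqref{eq:simple} proves \eqref{eq:ville}.
\end{proof}

\begin{remark}\label{rem:scalar}
Take $\mathcal X=[0,1]$ and $h=h_0$. Then \eqref{eq:simple} says that, on every path,
\[
R_n\le h_0(1+V_n)+\frac12\ln(1+\ln W_n^*)+3\ln\frac{12}{\min\{m_0,1-m_0\}}.
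\]
The bound on $\calE_\alpha$ in \citet[Theorem~4.1]{AR} has leading terms $\frac43\ln\ln V_n$ and $\ln\frac1\alpha$, and its proof gives a constant of order $\eta^{-2}$. In \eqref{eq:ville} these become $\ln\ln V_n$, $\frac12\ln\ln\frac1\alpha$ and $O(\ln\frac1\eta)$.
\end{remark}

\begin{remark}\label{rem:alpha}
The coefficient $d/2$ of $\ln\ln\frac1\alpha$ is optimal in every dimension. For any strategy and small $\alpha$, Lemma~\ref{lem:worst} with $n=\lfloor\log_2(1/\alpha)\rfloor$ gives a path in $\calE_\alpha$ with $R_n\ge\frac d2\ln\ln\frac1\alpha-O(1)$. On that path $T_n=o(\ln\ln\frac1\alpha)$ for $h=h_0$.
\end{remark}

We turn to paths whose wealth is bounded by an unspecified constant. The following theorem is proved in Appendix~\ref{app:main}.

\begin{theorem}\label{th:as}
The following hold as $n\to\infty$ on every path in $\calE_0$, with implied constants that may depend on the path. In particular, they hold almost surely under every null law.
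\begin{enumerate}
\item[(a)] $R_n\le T_n+\frac d2\ln T_n+O(1)$.
\item[(b)] If $d\ge2$, then $R_n\le\frac{d-1}2\ln n+\frac12\ln\ln n+O(1)$.
\item[(c)] If $T_n=o(v_{n,d})$, then $Q_n\le2T_n+d\ln T_n+O\big(1+T_n^{3/2}/\sqrt{v_{n,d}}\big)$.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:expansion}
For $\varepsilon\ge0$, let $h(u)=\ln_2u+\ln_3u+(1+\varepsilon)\ln_4u$ for large $u$, and let $h$ be constant before that. This is a rate function, and $\calI(h)<\infty$ exactly when $\varepsilon>0$. Suppose that $v_{n,d}\to\infty$ and that $D_n$ is bounded. For $\varepsilon>0$, part (a) becomes
\[
R_n\le\ln_2v_{n,d}+\Big(1+\frac d2\Big)\ln_3v_{n,d}+(1+\varepsilon)\ln_4v_{n,d}+O(1).
\]
For $d=1$ this refines the bound $(1+o(1))\ln\ln V_n$ of \citet[Theorem~4.2]{AR}. It also covers iid null data with non-singular covariance, so for such data the leading constant is $1$ in every dimension.
\end{remark}

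\begin{remark}[Growth rate]
Let the data be iid with any law on $\mathcal X$. By \eqref{eq:worst} and the strong law of large numbers, almost surely
\[
\liminf_n\frac{\ln W_n}n\ge\sup_{\lambda\in\Lambda}\mathbb E\ln w(\lambda,Y_1).
\]
The right side is the optimal growth rate \citep{breiman}. So the sharper regret bounds cost nothing in growth.
\end{remark}

\section{Lower Bounds for Every Strategy}\label{sec:lower}
By \eqref{eq:oracle}, it is enough to find null laws under which $W_n^*$ is large. The laws below do not depend on the strategy.

\subsection{The integral test}
A lower bound at well-conditioned $V_n$ would say nothing about the term $D_n$. We therefore prescribe the shape of the spectrum. A \emph{profile} is a family of non-decreasing functions $\kappa_1\ge\dots\ge\kappa_d\equiv1$ on $[1,\infty)$ with $\sup_v\kappa_j(2v)/\kappa_j(v)<\infty$ for each $j$. Constants, powers of $1+\ln v$ and powers of $v$ are all allowed.

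\begin{theorem}\label{th:lower}
Let $h$ be a rate function with $\calI(h)=\infty$, and let $(\kappa_j)$ be a profile. There is a null law $P$ with the following property. Almost surely $v_{n,d}\to\infty$, and there is an infinite set of times $n$ along which
\[
\frac{v_{n,j}}{v_{n,d}}\asymp\kappa_j(v_{n,d})\quad(1\le j\le d)\qquad\text{and}\qquad \min\Big\{\ln W_n^*,\frac{Q_n}2\Big\}-T_n-\frac d2\ln T_n\to\infty .
\]
Consequently, for every strategy, $R_n-T_n-\frac d2\ln T_n\to\infty$ along these times, $P$-almost surely.
\end{theorem}

Together with Theorem~\ref{th:as}(a), this gives the test. \emph{Some strategy satisfies $R_n\le T_n+\frac d2\ln T_n+O(1)$ almost surely under every null law if and only if $\calI(h)<\infty$.} For example, no strategy achieves $\varepsilon=0$ in Remark~\ref{rem:expansion}.

The construction alternates two phases. The first runs an isotropic random walk until $Q_n$ makes a large excursion. The second takes observations orthogonal to $\theta_n$. During it, $Q_n$ grows at the same rate as $\ln\det V_n$, while $\theta_n$ hardly moves and $v_{n,d}$ grows in proportion to $Q_n$. As a result, $Q_n-d\ln Q_n-2D_n$ changes only by $O(1)$. The gain from the excursion thus survives while the spectrum is stretched to the required shape. The proof is in Appendix~\ref{app:lower}.

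\subsection{The optimal rate in terms of the number of rounds}
Letting the second phase run forever gives a lower bound that matches Theorem~\ref{th:as}(b).

\begin{theorem}\label{th:lowern}
Let $d\ge2$. There is a null law $P$ under which $v_{n,d}\to\infty$ almost surely and every strategy satisfies
\[
R_n\ge\frac{d-1}2\ln n+\frac12\ln\ln n-O(1)\qquad\text{as }n\to\infty,\quad P\text{-almost surely}.
\]
\end{theorem}

So iterated-logarithmic regret under all null laws is possible only for $d=1$. This theorem is also proved in Appendix~\ref{app:lower}.

\section{Conclusions}
Multiplying a Jeffreys-type weight by a radial Robbins factor gives one mixture with worst-case regret $\frac d2\ln n+O(1)$, optimal growth, and optimal regret on typical paths. The typical-path regret has three parts: the anisotropy $D_n$, an iterated logarithm of the smallest eigenvalue, and $d/2$ times the logarithm of their sum. No strategy can remove any of them.

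\paragraph{Limitations and future directions.} We have not optimised $C$, and we have not studied how to compute the mixture when $d$ is large. Theorem~\ref{th:lower} matches a profile along a subsequence of times. Laws whose spectrum follows the profile at all times, or whose observations are independent, may allow smaller regret. Our proofs also need $m_0$ to be interior and bets in all directions to be available, so one-sided hypotheses remain to be treated.

\appendix

\section{Proofs from Section~\ref{sec:warm}}\label{app:warm}

\begin{proof}[Proof of Lemma~\ref{lem:J}]
Away from the boundary, we bound $J^2$ by the Hessian determinant of a convex function with a small gradient.

Let $F$ be the barrier from Section~\ref{sec:prelims}, let $\mu$ be interior to $\Lambda$, and let $y\in K$. By \eqref{eq:dikin}, $\ip zy\le w(\mu,y)$ whenever $z^\top\nabla^2F(\mu)z\le1$. Hence $yy^\top\preceq w(\mu,y)^2\nabla^2F(\mu)$.

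For $\varepsilon>0$, put $\phi_\varepsilon(\lambda):=\varepsilon F(\lambda/(1+\varepsilon))$. This function is convex and $C^2$ on a neighbourhood of $\Lambda$. For $\lambda\in\Lambda$ and $y\in K$ we claim that
\begin{equation}\label{eq:phi}
\nabla^2\phi_\varepsilon(\lambda)\succeq\frac{\varepsilon\,yy^\top}{(\varepsilon+w(\lambda,y))^2}\qquad\text{and}\qquad|\nabla\phi_\varepsilon(\lambda)|\le d .
\end{equation}
The first bound follows from the previous paragraph at $\mu=\lambda/(1+\varepsilon)$. For the second, take $z\in\ball\subseteq\Lambda$ and apply \eqref{eq:semi} with $\mu'=(\lambda+\varepsilon z)/(1+\varepsilon)\in\Lambda$. This gives $\ip{\nabla\phi_\varepsilon(\lambda)}z\le d$.

Let $\Lambda_k:=(1-2^{-k})\Lambda$ for $k\ge0$. For $k\ge1$, let
\[
\Phi_k(\lambda):=\tfrac12|\lambda|^2+5\sum_{i=1}^k\phi_{2^{-i}}(\lambda).
\]
Fix $\lambda\in\Lambda_k$ and $y\in K$, so that $w:=w(\lambda,y)\ge2^{-k}$. Then
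\begin{equation}\label{eq:dominate}
\nabla^2\Phi_k(\lambda)\succeq yy^\top/w .
\end{equation}
Indeed, if $w\ge1$ the quadratic term suffices. Otherwise $\varepsilon\le w\le2\varepsilon$ for some $\varepsilon=2^{-i}$ with $1\le i\le k$. Then $\varepsilon/(\varepsilon+w)^2\ge2/(9w)\ge1/(5w)$, and \eqref{eq:phi} applies.

By \eqref{eq:dominate}, each vector $(\nabla^2\Phi_k(\lambda))^{-1/2}y/\sqrt{w(\lambda,y)}$ has norm at most $1$. Hadamard's inequality then gives $J^2\le\det\nabla^2\Phi_k$ on $\Lambda_k$. The map $\nabla\Phi_k$ is injective by strict convexity, and $|\nabla\Phi_k|\le\eta^{-1}+5kd\le6kd/\eta$. Changing variables,
\[
\int_{\Lambda_k}J^2\le\vol\big(\nabla\Phi_k(\Lambda_k)\big)\le\omega_d(6kd/\eta)^d .
\]
The shell $\Lambda_k\setminus\Lambda_{k-1}$ has volume at most $d2^{-k}\omega_d\eta^{-d}$. The Cauchy--Schwarz inequality on each shell gives
\[
\int_\Lambda J\le\omega_d\sqrt d\,(6d)^{d/2}\eta^{-d}\sum_{k\ge1}k^{d/2}2^{-k/2}.
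\]
Finally, $k^{d/2}2^{-k/4}\le(2d/(e\ln2))^{d/2}\le(1.1d)^{d/2}$ and $\sum_{k\ge1}2^{-k/4}<6$. So the right side is at most $6\sqrt d\,\omega_d(2.6d/\eta)^d\le\omega_d(16d/\eta)^d$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:local}]
We drop the index $n$. Let $\lambda^*$ maximise $W(\cdot)$, and put $w_i:=w(\lambda^*,Y_i)$. Since $W^*\ge1$, we have $0<w_i\le2/\eta$.

\smallskip\noindent\textbf{Step 1 (Consequences of optimality).}
The function $t\mapsto\ln W(t\lambda^*)$ on $[0,1]$ is largest at $t=1$. Its derivative there, $\sum_i(1-1/w_i)$, is therefore non-negative. With $g(w):=w\ln w-w+1\ge0$, this gives
\[
\ell\ge\sum_i\ln w_i\ge\sum_i\frac{g(w_i)}{w_i}.
\]
For $w\le\frac12$ we have $g(w)\ge g(\frac12)>\frac17$. Also $g(1)=g'(1)=0$ and $g''\ge\eta/2$ on $(0,2/\eta]$, so $g(w)/w\ge\eta^2(w-1)^2/8$ on that interval. Hence
\begin{equation}\label{eq:opt}
\sum_{i:\,w_i\le1/2}\frac1{w_i}\le7\ell\qquad\text{and}\qquad\lambda^{*\top}V\lambda^*\le\frac{8\ell}{\eta^2}.
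\end{equation}
Since $|\lambda^*|\le1/\eta$, we get $|\lambda^*|^2(v_d+\ell)\le9\ell/\eta^2$. That is, $|\lambda^*|\le3/(\eta\sqrt u)$.

\smallskip\noindent\textbf{Step 2 (Moving inside $\Lambda$).}
Let $\mu:=(1-\frac1{2\ell})\lambda^*$. Concavity of $\ln W(\cdot)$ and $W(0)=1$ give $W(\mu)\ge e^{-1/2}W^*$. Moreover, $w(\mu,y)=(1-\frac1{2\ell})w(\lambda^*,y)+\frac1{2\ell}$. Therefore
\begin{equation}\label{eq:inside}
w(\mu,y)\ge\frac1{2\ell}\quad(y\in K),\qquad w(\mu,Y_i)\ge\min\{w_i,1\}.
\end{equation}

\smallskip\noindent\textbf{Step 3 (Curvature at $\mu$).}
We use Auerbach's choice of a basis of maximal determinant. Let $y_1,\dots,y_d$ attain $J(\mu)$. Put $z_j:=y_j/\sqrt{w(\mu,y_j)}$ and $G:=d\sum_jz_jz_j^\top$, so that $\det G=d^dJ(\mu)^2>0$. For $y\in K$, Cramer's rule and maximality show that the coordinates of $y/\sqrt{w(\mu,y)}$ in the basis $(z_j)$ lie in $[-1,1]$. By the Cauchy--Schwarz inequality,
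\begin{equation}\label{eq:G}
yy^\top\preceq w(\mu,y)\,G\qquad(y\in K).
\end{equation}
For any unit vector $\zeta$, one of $y=\pm\eta\zeta$ has $w(\mu,y)\le1$. So \eqref{eq:G} implies $G\succeq\eta^2I$.

Set $A:=V+2\ell G$. Split the rounds according to whether $w_i>\frac12$. By \eqref{eq:opt}, \eqref{eq:inside} and \eqref{eq:G},
\begin{equation}\label{eq:hess}
\sum_i\frac{Y_iY_i^\top}{w(\mu,Y_i)^2}\preceq4V+\sum_{i:\,w_i\le1/2}\frac G{w_i}\preceq4V+7\ell G\preceq4A .
\end{equation}

\smallskip\noindent\textbf{Step 4 (Integrating over an ellipsoid).}
Let $E:=\{z:z^\top Az\le\frac1{16}\}$. For $z\in E$ and $y\in K$, \eqref{eq:G} and \eqref{eq:inside} give
\[
\ip zy^2\le w(\mu,y)\,z^\top Gz\le2\ell\,w(\mu,y)^2z^\top Gz\le w(\mu,y)^2/16 .
\]
Thus $\frac34w(\mu,y)\le w(\mu+z,y)\le\frac54w(\mu,y)$. It follows that $\mu+E$ lies in the interior of $\Lambda$, and that $J\ge(4/5)^{d/2}J(\mu)$ on it. Next, $A\succeq\eta^2(v_d+\ell)I\succeq\eta^2uI$. Together with Step~1, this gives $|\mu+z|\le4/(\eta\sqrt u)$ for $z\in E$.

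For $z\in E$, put $x_i:=\ip z{Y_i}/w(\mu,Y_i)$. By \eqref{eq:hess}, $\sum_ix_i^2\le\frac14$. Hence
\[
W(\mu+z)W(\mu-z)=W(\mu)^2\prod_i(1-x_i^2)\ge\frac3{4e}(W^*)^2\ge\frac14(W^*)^2 .
\]
So $W(\mu+z)+W(\mu-z)\ge W^*$. As $E$ is symmetric, $\int_EW(\mu+z)dz\ge\frac12W^*\vol(E)$.

It remains to bound $\vol(E)=\omega_d4^{-d}(\det A)^{-1/2}$. Since $G^{-1}\preceq\eta^{-2}I$,
\[
\det A=\det G\cdot\det\big(2\ell I+V^{1/2}G^{-1}V^{1/2}\big)\le(2d/\eta^2)^dJ(\mu)^2\det(V+\ell I).
\]
Restrict the integral in the proposition to $\mu+E$ and multiply these estimates. The factor $J(\mu)$ cancels, and the integral is at least
\[
\frac{\omega_d}2\Big(\frac{\eta^2}{40d}\Big)^{d/2}p\Big(\frac4{\eta\sqrt u}\Big)\frac{W^*}{\sqrt{\det(V+\ell I)}} .
\]
The claim follows from $2\sqrt{40}<13$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:worst}]
We combine the Gaussian comparison in \citet[Lemma~3.2]{AR} with the averaging argument of \citet{shtarkov}. For $i\le n$, let $Y_i=\pm\eta e_j$ with independent fair signs, where $e_j$ cycles through an orthonormal basis. Let $Y_i=0$ for $i>n$. Then $v_{n,d}=\eta^2\lfloor n/d\rfloor$ and $v_{n,1}\le2v_{n,d}$. Also $|\ip\lambda{Y_i}|\le1$ on $\Lambda$, so $\sup_mW_m\le2^n$.

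Where $\ln W_n(\cdot)$ is finite, its Hessian is at most $-\frac{\eta^2}4V_n$. First-order optimality at a maximiser $\lambda^*$ gives
\[
W_n(\lambda)\le W_n^*\exp\big(-\eta^2v_{n,d}|\lambda-\lambda^*|^2/8\big)\qquad(\lambda\in\Lambda).
\]
Thus $\int_\Lambda W_n(\lambda)d\lambda\le c_1n^{-d/2}W_n^*$ for some $c_1=c_1(d,\eta)$. The left side has expectation $\vol(\Lambda)\ge\omega_d$, so $\mathbb EW_n^*\ge\omega_dn^{d/2}/c_1$. Since $\mathbb EW_n=1$, some choice of signs has $W_n^*\ge(\omega_d/c_1)n^{d/2}W_n$.
\end{proof}

\section{Proofs from Section~\ref{sec:main}}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{th:as}]
Fix a path in $\calE_0$. It lies in $\calE_\alpha$ for some $\alpha$. Since $T_n\ge1$, part (a) follows from \eqref{eq:ville}.

For (b), substitute $v_{n,d}+\ell_n=\ell_nu_n$ in \eqref{eq:master2}:
\[
R_n\le\frac12\sum_{j<d}\ln(v_{n,j}+\ell_n)+\frac12\ln\ell_n+\Big[h(u_n)-\frac{d-1}2\ln u_n\Big]+C .
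\]
For $d\ge2$, the bracket is at most $h(1)$ by \eqref{eq:rate}. By \eqref{eq:worst}, $\ell_n=1+\ln W_n+R_n=O(\ln n)$. Since $v_{n,j}\le n$, part (b) follows.

For (c), \eqref{eq:ell} gives $\ell_n=O(T_n)$. So $\ell_n\le v_{n,d}/64$ for large $n$. We may assume $Q_n>0$. Put $x:=\min\{\sqrt{Q_n},2\sqrt{\ell_n}\}$ and $\lambda:=-x\theta_n/\sqrt{Q_n}$. Then $\lambda^\top V_n\lambda=x^2$, $|\lambda|\le x/\sqrt{v_{n,d}}\le\frac14$ and $-\ip\lambda{S_n}=x\sqrt{Q_n}\ge x^2$. By \eqref{eq:taylor},
\[
\ell_n>\ln W_n^*\ge\frac{x^2}2-\frac{x^3}{\sqrt{v_{n,d}}}\ge\frac{x^2}4 .
\]
So $x<2\sqrt{\ell_n}$, which forces $x=\sqrt{Q_n}$. The same display now gives $Q_n\le2\ln W_n^*+16\ell_n^{3/2}/\sqrt{v_{n,d}}$. Finally, $\ln W_n^*\le R_n+\ln\frac1\alpha$, and (a) completes the proof.
\end{proof}

\section{Proofs from Section~\ref{sec:lower}}\label{app:lower}
In this appendix each observation is $\pm y$, where $y\in\eta\ball$ is determined by the past and the sign is fair and independent of the past. Every such law is null. We build the laws from two kinds of phases, and give each phase its own infinite supply of signs. Put $\Psi(x):=x-d\ln x$, which is increasing for $x\ge d$.

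\subsection{The search phase}
This phase has two parameters: a rate function $h$ with $\calI(h)=\infty$, and an integer $k\ge1$. It may start after any history, say at time $n_0$. It first takes finitely many steps of length at most $\eta$ along eigenvectors of $V_{n_0}$, so as to raise all the eigenvalues to $v_0:=\max\{e,v_{n_0,1}\}$. It then repeats \emph{sweeps} of $d$ rounds $\pm\eta e_1,\dots,\pm\eta e_d$, in a fixed orthonormal basis. At the end of each sweep, $V_n=vI$ for some $v$. The phase stops at the first such time at which $q:=Q_n$ satisfies
\begin{equation}\label{eq:stop}
12d+k\le q\le\ln v\qquad\text{and}\qquad\Psi(q)\ge2h(v\ln^2v)+k .
\end{equation}

\begin{lemma}\label{lem:search}
The search phase stops almost surely.
\end{lemma}

\begin{proof}
Condition on the history before the first sweep, and let the sweeps continue forever. Put $v(t):=v_0+\eta^2t$. After $m$ sweeps, the value of $Q_n$ is $q_m=|s_0+\eta\xi_m|^2/v(m)$. Here $s_0$ is fixed, and $\xi_m$ has independent simple random walk coordinates. The coupling in Section~\ref{sec:prelims} and the classical LIL give, almost surely,
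\[
q_{\lfloor t\rfloor}=|B(t)|^2/t+o(1)=O(\ln\ln t).
\]
In particular, $q_m\le\ln v(m)$ for all large $m$.

For a constant $M\ge d$, let $H(t):=M+h\big(v(t)\ln^2v(t)\big)$ and $\psi:=\sqrt{2H+d\ln H}$. Then $\psi$ is continuous and non-decreasing, and $\psi^de^{-\psi^2/2}\ge e^{-H}$. The substitution $u=v(t)\ln^2v(t)$ has $du/u\le3\,dt/t$. So $\calI(h)=\infty$ implies $\int^\infty e^{-H(t)}dt/t=\infty$. By Kolmogorov's test, almost surely $q_m\ge\psi(m)^2-1$ for infinitely many $m$. For such $m$ we have $q_m\ge2M$. Since $\psi^2\le(d+2)H$, we also have
\[
\Psi(q_m)\ge\psi(m)^2-1-d\ln\psi(m)^2\ge2H(m)-1-d\ln(d+2).
\]
If $M$ is large enough in terms of $k$ and $d$, then \eqref{eq:stop} holds for all large such $m$.
\end{proof}

\subsection{The orthogonal phase}
This phase starts at the time $\tau$ at which a search phase stops. So $V_\tau=vI$, $Q_\tau=q$, and \eqref{eq:stop} holds. Let $r:=|\theta_\tau|=\sqrt{q/v}$. Since $12\le q\le\ln v$, we have $r<\frac13$. Use orthonormal coordinates in which $\theta_\tau=re_d$, and put $a:=\eta/2$. For $j<d$, a \emph{$j$-step} from time $n$ is
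\[
Y_{n+1}=\pm a(e_j-\rho_{n,j}e_d),\qquad\rho_{n,j}:=\theta_{n,j}/\theta_{n,d}.
\]
It satisfies $\ip{\theta_n}{Y_{n+1}}=0$. The phase follows a finite or infinite list of indices $j$, fixed at time $\tau$. For $d=1$ the list is empty.

The phase is \emph{aborted} as soon as $|\theta_n-\theta_\tau|>r/2$. Call a time $n\ge\tau$ of the phase \emph{live} if no abort has occurred up to and including $n$. At live times,
\begin{equation}\label{eq:live}
r/2\le\theta_{n,d}\le|\theta_n|\le3r/2\le\tfrac12\qquad\text{and}\qquad|\rho_{n,j}|\le1 .
\end{equation}
So every step lies in $\eta\ball$.

For $j<d$, define
\[
t_{n,j}:=(V_n)_{jj},\qquad b_{n,j}:=(V_n)_{jd}/t_{n,j},\qquad\delta_{n,j}:=\rho_{n,j}+b_{n,j},
\]
and let $\sigma_n:=(V_n)_{dd}-\sum_{j<d}t_{n,j}b_{n,j}^2$. If $N$ of the steps so far were $j$-steps, then $t_{n,j}=v+a^2N$, and the coordinate $S_{n,j}$ is $a$ times the sum of their signs.

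\begin{lemma}\label{lem:orth}
\begin{enumerate}
\item[(i)] At live times, $\sigma_n\ge v$ and
\[
\det V_n=\sigma_n\prod_{j<d}t_{n,j},\qquad\delta_{n,j}=\frac{S_{n,j}}{t_{n,j}\theta_{n,d}},\qquad Q_n=\sum_{j<d}\frac{S_{n,j}^2}{t_{n,j}}+\sigma_n\theta_{n,d}^2 .
\]
The eigenvalues of $V_n$ agree with the decreasing rearrangement of $(t_{n,1},\dots,t_{n,d-1},\sigma_n)$ up to a factor $(1+\sqrt d)^2$.
\item[(ii)] For a $j$-step from time $n$, put $x_n:=Y_{n+1}^\top V_n^{-1}Y_{n+1}\le1/v$. Then
\begin{align*}
Q_{n+1}-Q_n&=\frac{x_n}{1+x_n},&\ln\frac{\det V_{n+1}}{\det V_n}&=\ln(1+x_n),\\
x_n&=\frac{a^2}{t_{n,j}}+\frac{a^2\delta_{n,j}^2}{\sigma_n},&b_{n+1,j}-b_{n,j}&=-\frac{a^2\delta_{n,j}}{t_{n+1,j}},
\end{align*}
and $b_{n+1,j'}=b_{n,j'}$ for $j'\ne j$.
\item[(iii)] Given the history at time $\tau$, the phase is aborted with probability at most $4d/q$.
\end{enumerate}
\end{lemma}

\begin{proof}
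(i) The upper-left $(d-1)\times(d-1)$ block of $V_n$ stays diagonal. Completing the square,
\begin{equation}\label{eq:square}
z^\top V_nz=\sum_{j<d}t_{n,j}(z_j+b_{n,j}z_d)^2+\sigma_nz_d^2 .
\end{equation}
That is, $V_n=U^\top\diag(t_{n,1},\dots,t_{n,d-1},\sigma_n)U$, where $U=I+be_d^\top$ and $b=\sum_{j<d}b_{n,j}e_j$. This gives the determinant. It also gives $\sigma_n=\min_{z_d=1}z^\top V_nz\ge v$.

A $j$-step adds $a^2$ to $(V_n)_{jj}$ and $-a^2\rho_{n,j}$ to $(V_n)_{jd}$, and other steps change neither entry. So $|b_{n,j}|\le1$ by \eqref{eq:live}. Hence $U$ and $U^{-1}=I-be_d^\top$ have norm at most $1+\sqrt d$. The eigenvalue comparison follows from the Courant--Fischer theorem.

The $j$-th coordinate of $S_n=V_n\theta_n$ is $S_{n,j}=t_{n,j}(\theta_{n,j}+b_{n,j}\theta_{n,d})$. This is the formula for $\delta_{n,j}$. Taking $z=\theta_n$ in \eqref{eq:square} gives the formula for $Q_n$.

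(ii) Write $Y=Y_{n+1}$. Orthogonality gives $V_{n+1}\theta_n=S_n$. By the Sherman--Morrison formula,
\begin{equation}\label{eq:theta}
\theta_{n+1}-\theta_n=V_{n+1}^{-1}Y=\frac{V_n^{-1}Y}{1+x_n}.
\end{equation}
Expand $Q_{n+1}=\ip{S_n+Y}{\theta_{n+1}}$. Both cross terms are multiples of $\ip{\theta_n}Y=0$, which leaves $Q_n+x_n/(1+x_n)$. The second identity is the matrix determinant lemma. The third follows from $U^{-\top}Y=\pm a(e_j-\delta_{n,j}e_d)$. The statements about $b$ follow from the updates of $(V_n)_{jj}$ and $(V_n)_{jd}$ above.

(iii) The number $x_n$ does not depend on the sign of $Y$. So by \eqref{eq:theta}, the process $\theta_n$, stopped when the phase ends, is a martingale. Its increments satisfy
\[
|\theta_{n+1}-\theta_n|^2\le\frac{|V_n^{-1}Y|^2}{1+x_n}=\tr V_n^{-1}-\tr V_{n+1}^{-1}.
\]
Their squares therefore sum to at most $d/v$. By Doob's maximal inequality, the abort probability is at most $(d/v)/(r/2)^2=4d/q$.
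\end{proof}

\subsection{Proof of Theorem~\ref{th:lower}}
\begin{proof}
Implied constants in this proof depend only on $d$ and the profile. By the definition of a profile,
\begin{equation}\label{eq:doubling}
0\le\ln\kappa_j(s)-\ln\kappa_j(v)=O\big(1+\ln(s/v)\big)\qquad(s\ge v\ge1).
\end{equation}

\smallskip\noindent\textbf{Step 1 (The law).}
The data are generated in epochs $k=1,2,\dots$. Epoch $k$ begins with a search phase with parameters $h$ and $k$, which stops with values $v$ and $q$. Put
\[
\gamma:=\sum_{j<d}\ln\kappa_j(v)=O(\ln v),\qquad s:=v(1+\gamma/q).
\]
An orthogonal phase follows, whose list contains each $j<d$ exactly $\lceil(s\kappa_j(s)-v)/a^2\rceil$ times. The epoch ends when this phase is completed or aborted. By Lemma~\ref{lem:search}, almost surely all epochs are finite. Since $\ln v\ge k$ in epoch $k$, we have $v_{n,d}\to\infty$.

Call the epoch \emph{successful} if it is not aborted and, at its last time $n$,
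\begin{equation}\label{eq:success}
\sum_{j<d}S_{n,j}^2/t_{n,j}\le q/2 .
\end{equation}
When it is computed from all the scheduled signs, the left side has conditional expectation at most $d$. By Markov's inequality and Lemma~\ref{lem:orth}(iii), each epoch fails with conditional probability at most $6d/q\le\frac12$. So almost surely infinitely many epochs are successful. From now on, let $n$ be the last time of a successful epoch $k$.

\smallskip\noindent\textbf{Step 2 (The spectrum).}
By construction, $s\kappa_j(s)\le t_{n,j}\le s\kappa_j(s)+1$. By Lemma~\ref{lem:orth}(ii), $Q_n\ge q$. So \eqref{eq:success} and Lemma~\ref{lem:orth}(i) give $Q_n/2\le\sigma_n\theta_{n,d}^2\le Q_n$. Using \eqref{eq:live} and $r^2=q/v$, we get
\begin{equation}\label{eq:sigma}
\frac{2Q_n}{9q}\le\frac{\sigma_n}v\le\frac{4Q_n}q .
\end{equation}
Let
\[
\Delta:=\ln\det(V_n/v)=\sum_{j<d}\ln(t_{n,j}/v)+\ln(\sigma_n/v).
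\]
For $0\le x\le1/v$ we have $\frac x{1+x}\le\ln(1+x)\le(1+\frac1v)\frac x{1+x}$. Summing over the phase with Lemma~\ref{lem:orth}(ii),
\begin{equation}\label{eq:Delta}
Q_n-q\le\Delta\le(1+1/v)(Q_n-q).
\end{equation}
Since $t_{n,j}\ge v\kappa_j(v)$ and $\sigma_n\ge v$, we have $\Delta\ge\gamma$. Hence $Q_n\ge q+\gamma/2$.

In the other direction, \eqref{eq:doubling} and $\ln(s/v)\le\gamma$ give $\sum_{j<d}\ln(t_{n,j}/v)=O(1+\gamma)$. Also $\ln(\sigma_n/v)\le4Q_n/q\le Q_n/3$. So \eqref{eq:Delta} gives $Q_n\le q+O(1+\gamma)+Q_n/3$. We conclude that
\begin{equation}\label{eq:Qsize}
Q_n\asymp q+\gamma=O(\ln v).
\end{equation}
By \eqref{eq:sigma}, $\sigma_n\asymp vQ_n/q\asymp s$. Thus $(t_{n,1},\dots,t_{n,d-1},\sigma_n)$ is comparable, entry by entry, with the non-increasing sequence $(s\kappa_j(s))_{j\le d}$. Lemma~\ref{lem:orth}(i) gives $v_{n,j}\asymp s\kappa_j(s)$ for all $j$. In particular $v_{n,d}\asymp s$, and \eqref{eq:doubling} yields $v_{n,j}/v_{n,d}\asymp\kappa_j(v_{n,d})$.

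\smallskip\noindent\textbf{Step 3 (The excursion is preserved).}
By \eqref{eq:Delta} and \eqref{eq:Qsize}, $\Delta=Q_n-q+O(1)$. Since $v_{n,d}\ge1$ and $v_{n,d}/v\asymp Q_n/q$,
\[
2D_n=\Delta-d\ln\frac{v_{n,d}}v+O(1)=Q_n-q-d\ln\frac{Q_n}q+O(1)=\Psi(Q_n)-\Psi(q)+O(1).
\]
Next, $1+v_{n,d}=O(s)=O(v\ln v)$ and $\ln v\ge k$. So $1+v_{n,d}\le v\ln^2v$ for large $k$. By \eqref{eq:stop},
\[
\Psi(Q_n)\ge2D_n+2h(1+v_{n,d})+k-O(1)=2T_n+k-O(1).
\]
For large $k$ this implies $Q_n\ge T_n$, and therefore
\[
Q_n=\Psi(Q_n)+d\ln Q_n\ge2T_n+d\ln T_n+k-O(1).
\]
Finally, apply \eqref{eq:taylor} at $\lambda=-\theta_n$, as \eqref{eq:live} allows. It gives $\ln W_n^*\ge Q_n/2-|\theta_n|Q_n$. Here $|\theta_n|Q_n=O\big((\ln v)^{3/2}/\sqrt v\big)=O(1)$. Letting $k\to\infty$ along the successful epochs proves the claim about $\ln W_n^*$ and $Q_n$. The claim about $R_n$ follows from \eqref{eq:oracle}.
\end{proof}

\subsection{Proof of Theorem~\ref{th:lowern}}
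\begin{proof}
Run a search phase with $h\equiv1$ and $k=1$. Then run an orthogonal phase whose infinite list cycles through $1,\dots,d-1$. If it is aborted, begin again with a new search phase. Each attempt is aborted with conditional probability at most $4d/q\le\frac13$. So almost surely some orthogonal phase lasts forever. Almost surely, too, the classical LIL holds for each of the countably many random walks formed by the scheduled signs. Fix a path with both properties, and let $\tau$ be the start of the last phase. Implied constants may now depend on the path.

\smallskip\noindent\textbf{Step 1 (The size of $Q_n$).}
For $j<d$ we have $t_{n,j}\asymp n$ and $S_{n,j}^2/t_{n,j}=O(\ln\ln n)$. By Lemma~\ref{lem:orth} and \eqref{eq:live},
\[
\delta_{n,j}=O(n^{-2/5})\qquad\text{and}\qquad x_n=O(n^{-4/5}).
\]
Now $0\le\ln(1+x)-\frac x{1+x}\le x^2$ for $x\ge0$, and $\sum_nx_n^2<\infty$. So Lemma~\ref{lem:orth} gives
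\[
Q_n=\ln\det V_n+O(1)=(d-1)\ln n+\ln\sigma_n+O(1).
\]
Since $v\le\sigma_n\le4Q_n/r^2$, it follows that $Q_n\sim(d-1)\ln n$. Then $\sigma_n\theta_{n,d}^2=Q_n-O(\ln\ln n)$ shows that $\sigma_n\asymp\ln n$. Hence $v_{n,d}\asymp\ln n\to\infty$, and
\begin{equation}\label{eq:Qfinal}
Q_n=(d-1)\ln n+\ln\ln n+O(1).
\end{equation}

\smallskip\noindent\textbf{Step 2 (The cubic error).}
By Lemma~\ref{lem:orth}(ii), $b_{i+1,j}-b_{i,j}=O(i^{-7/5})$. Since $\rho_{i,j}=\delta_{i,j}-b_{i,j}$, we get $|\rho_{n,j}-\rho_{i,j}|=O(i^{-2/5})$, uniformly over $n\ge i\ge\tau$. If $\tau\le i<n$ and $Y_{i+1}$ is a $j$-step, then
\[
|\ip{\theta_n}{Y_{i+1}}|=a\,\theta_{n,d}\,|\rho_{n,j}-\rho_{i,j}|=O(i^{-2/5}).
\]
The cubes of these bounds are summable, and the first $\tau$ rounds contribute at most $\tau$. So $\sum_{i\le n}|\ip{\theta_n}{Y_i}|^3=O(1)$. By \eqref{eq:taylor} at $\lambda=-\theta_n$, we have $\ln W_n^*\ge Q_n/2-O(1)$. The theorem follows from \eqref{eq:Qfinal} and \eqref{eq:oracle}.
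\end{proof}

\section{Summary of Regret Guarantees}

\begin{table}[ht]
\centering
\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{@{}p{2.6cm}p{2.2cm}p{3.8cm}p{5cm}@{}}
\toprule
 & \textbf{Every path} & \textbf{On $\calE_\alpha$, for all $n$} & \textbf{On $\calE_0$}\\
\midrule
\citet{AR}, $d=1$ & $\ln n$ & $(\frac43+o(1))\ln_2V_n+\ln\frac1\alpha$ & $(1+o(1))\ln_2V_n$\\
This paper, $d=1$ & $\frac12\ln n$ & $T_n+\frac12\ln(T_n+\ln\frac1\alpha)$,\newline with $T_n\sim\ln_2V_n$ & $\ln_2V_n+\frac32\ln_3V_n+(1+\varepsilon)\ln_4V_n$\\
This paper, $d\ge2$ & $\frac d2\ln n$ & $T_n+\frac d2\ln(T_n+\ln\frac1\alpha)$ & $T_n+\frac d2\ln T_n$, and also\newline $\frac{d-1}2\ln n+\frac12\ln_2n$\\
\midrule
Lower bounds & Lemma~\ref{lem:worst} & Theorem~\ref{th:lower}, Remark~\ref{rem:alpha} & Theorems~\ref{th:lower} and~\ref{th:lowern}\\
\bottomrule
\end{tabular}
\caption{Upper bounds on regret, up to additive constants. Expansions in $V_n$ are for $V_n\to\infty$, and the second row uses the rate function of Remark~\ref{rem:expansion} with $\varepsilon>0$. All these mixtures attain the optimal growth rate under iid alternatives.}
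\label{tab:summary}
\end{table}

\end{document}
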